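# A Short Proof of the Convergence of the Cross-Entropy Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Margolin proved that the graph-based cross-entropy algorithm, with memory of the best solution and smoothing parameters $\alpha_t\in[0,1)$, converges to the optimal solution with probability one. His assumptions are that this solution is unique, that $\sum_t\alpha_t=\infty$, and that $\alpha_t\le 1-\log(t+1)/\log(t+2)$ for large $t$. We give a simpler proof, which compares two sums of a single sequence. It allows the last assumption to be relaxed to $m\alpha_t\le 1/(t+1)$ for large $t$, where $m$ is the number of arcs of the optimal path. It also allows the parameters to depend on the history of the run.

**Keywords:** combinatorial optimization, cross-entropy method, almost sure convergence.

## 1 Introduction

The *cross-entropy (CE)* method of Rubinstein [5] solves a combinatorial optimization problem by repeatedly sampling solutions and moving the sampling distribution towards the best of them. The size of the move at iteration $t$ is the smoothing parameter $\alpha_t$. If the moves are too large, the distribution may freeze before the optimum is seen. If they are too small, it never concentrates.

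Margolin [4, Theorem 3.1] gave conditions on $\alpha_t$ that exclude both failures for a graph-based CE algorithm with a unique optimal solution. He adapted Gutjahr's proof [2] for an ant algorithm. For the CE method on binary strings of length $n$, Costa, Jones and Kroese [1] showed that the optimum is generated with probability one if $\sum_t\prod_{i\le t}(1-\alpha_i)^n=\infty$. Their argument was transferred to online algorithms in [6], and problems with feasibility constraints were studied in [8]. More recently, Manthey et al. [3] analyzed Gutjahr's algorithm with rates $a/t$ for sufficiently small $a$.

The main task is to show that the optimum is generated at some iteration. The argument of [1], [2], [4] and [6] has four stages:

1. The update is unrolled to bound each probability from below in the worst case over all histories.
2. This is turned into a bound on the conditional probability of failure at each iteration.
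3. These bounds are multiplied over all iterations.
4. The resulting product is estimated by passing to a series.

We replace this chain by two observations on one sequence, the product $\pi_t$ of the probabilities along the optimal path. First, $t\pi_t$ is eventually non-decreasing, so the sum of $\pi_t$ over all iterations is infinite. Second, the sum of $\pi_t$ up to the iteration that finds the optimum has expectation at most one. Hence that iteration exists. No worst-case bound, product of failure probabilities or Markov property is needed. Since nothing has to be uniform over runs, the same proof covers parameters chosen adaptively.

Both devices are classical. The first is the comparison behind Raabe's test, and the second is an elementary part of Lévy's conditional Borel–Cantelli lemma (see [7, Section 12.15]). We derive what we need directly. The contraction used after the optimum has been found comes from [2] and [4], and rates of order $1/t$ are already covered, for related algorithms, by [1] and [3]. Our contribution is the shorter route to the theorem.

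Section 2 describes the algorithm. Section 3 proves the theorem and then treats the modification with a lower bound on the probabilities. Section 4 concludes.

## 2 The Graph-Based Cross-Entropy Method

We use the model of [2] and [4].

**Definition 2.1** *A construction graph is a directed graph on the nodes $1,\dots,n$, where $n\ge2$, with a marked start node and a non-empty family of admissible paths. Each admissible path begins at the start node, repeats no node, and cannot be extended without repeating one.*

The admissible paths represent the feasible solutions, and a real cost $L$ is to be minimized over them. In the travelling salesman problem, for example, they are the paths that begin at a fixed city and visit all the cities.

Attach to each node $r$ an artificial arc $(r,f)$. We identify an admissible path with the $n\times(n+1)$ zero-one matrix $\boldsymbol X$ in which

- $X_{(r,s)}=1$ if the path uses the arc $(r,s)$;
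- $X_{(r,f)}=1$ if the path uses no arc leaving $r$.

All other entries are zero, so each row contains exactly one 1.

Given a matrix $\boldsymbol P_t=(p_{t,(r,s)})$, a solution is generated arc by arc from the start node. An arc is *feasible* if appending it to the path built so far gives an initial segment of an admissible path. From the current node $r$, a feasible arc $(r,s)$ is chosen with probability

$$\frac{p_{t,(r,s)}}{\sum_{(r,u)\text{ feasible}}p_{t,(r,u)}}\ . \tag{2.1}$$

Generation stops when the path is admissible.

Fix a sample size $N\ge2$. The following is Algorithm 3.1 of [4], run without a stopping rule.

**Algorithm 2.1 GBCE/CM:**

***Step 1***

*Let row $r$ of $\boldsymbol P_0$ be uniform on the arcs leaving $r$, including the artificial one. Generate a solution by (2.1) and store it as $\hat{\boldsymbol X}_{-1}$. Set $t=0$.*

***Step 2***

*Generate $N-1$ solutions independently from $\boldsymbol P_t$ by (2.1), and add the stored solution $\hat{\boldsymbol X}_{t-1}$. Among these $N$ solutions take those of least cost. Store one of them as $\hat{\boldsymbol X}_t$, and let $\boldsymbol C_{t+1}$ be the average of their matrices. Choose $\alpha_t\in[0,1)$ and set*

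$$\boldsymbol P_{t+1}=(1-\alpha_t)\boldsymbol P_t+\alpha_t\boldsymbol C_{t+1}\ . \tag{2.2}$$

***Step 3***

*Increase $t$ by one and return to Step 2.*

The choice of $\alpha_t$ may depend on everything observed so far. By (2.2), the rows of $\boldsymbol P_t$ sum to one, and every arc keeps a positive probability.

**Remark 2.1** The restrictions $N\ge2$ and $\alpha_t<1$ are implicit in [4]. If $N=1$, no new solution is generated. If $\alpha_0=1$, then $\boldsymbol P_1$ may be the matrix of a non-optimal path, which is then reproduced forever.

Also, [4] sets $X_{(r,f)}=1$ only for nodes off the path. Read literally, this leaves the row of the last node equal to zero. The proof of Theorem 3.1 below needs only row sums at most one, so it covers that reading too.

## 3 Convergence of the Method

Throughout this section the optimal solution $\boldsymbol X^*$ is assumed to be unique, and $m$ is the number of arcs of its path (artificial arcs are not counted).

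**Theorem 3.1** *Suppose that in the algorithm GBCE/CM, with probability one,*

$$\sum_{t=0}^\infty\alpha_t=\infty \tag{3.1}$$

*and*

$$m\alpha_t\le\frac1{t+1}\quad\text{for all sufficiently large }t. \tag{3.2}$$

*Then $(\boldsymbol P_t,\hat{\boldsymbol X}_{t-1})\to(\boldsymbol X^*,\boldsymbol X^*)$ with probability one. Moreover, for each of the $N-1$ repetitions, the probability that it generates $\boldsymbol X^*$ at iteration $t$ tends to one.*

This contains Theorem 3.1 of [4], whose limit matrix $\boldsymbol P^*$ is $\boldsymbol X^*$. Indeed, that theorem assumes (3.1) and, for large $t$,

$$\alpha_t\le1-\frac{\log(t+1)}{\log(t+2)}=\frac{\log\left(1+\frac1{t+1}\right)}{\log(t+2)}\le\frac1{(t+1)\log(t+2)}\ ,$$

which gives (3.2) as soon as $\log(t+2)\ge m$.

**Proof**

Let $\pi_t>0$ be the product of $p_{t,(r,s)}$ over the $m$ arcs of the optimal path. The denominators in (2.1) are at most one. Hence, given the history $\mathcal F_t$ before iteration $t$, each repetition of that iteration generates $\boldsymbol X^*$ with probability at least $\pi_t$.

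Let $\tau\le\infty$ be the first iteration whose first repetition generates $\boldsymbol X^*$. The event $\{\tau\ge t\}$ is determined by $\mathcal F_t$, so $P\{\tau=t\}\ge E[\pi_tI_{\{\tau\ge t\}}]$. Summing over $t$ gives

$$E\sum_{t\le\tau}\pi_t\ \le\ \sum_{t=0}^\infty P\{\tau=t\}\ \le\ 1\ . \tag{3.3}$$

On the other hand, (2.2), Bernoulli's inequality and (3.2) give, for large $t$,

$$\pi_{t+1}\ \ge\ (1-\alpha_t)^m\pi_t\ \ge\ (1-m\alpha_t)\pi_t\ \ge\ \frac t{t+1}\,\pi_t\ .$$

Thus $t\pi_t$ is positive and eventually non-decreasing, and $\sum_t\pi_t=\infty$ by comparison with the harmonic series. In view of (3.3), $\tau$ is finite with probability one.

For $t\ge\tau$ the unique optimum is among the $N$ solutions of Step 2. Hence $\hat{\boldsymbol X}_t=\boldsymbol C_{t+1}=\boldsymbol X^*$, and (2.2) becomes

$$\boldsymbol P_{t+1}-\boldsymbol X^*=(1-\alpha_t)(\boldsymbol P_t-\boldsymbol X^*)\ .$$

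Since $0<1-\alpha_t\le e^{-\alpha_t}$, condition (3.1) yields $\boldsymbol P_t\to\boldsymbol X^*$. In particular $\pi_t\to1$. The last assertion follows, both conditionally on $\mathcal F_t$ and, by bounded convergence, unconditionally.

□

**Corollary 3.1** *The conclusions of Theorem 3.1 hold for each of the choices*

$$\alpha_t=\frac1{n(t+1)}\qquad\text{and}\qquad\alpha_t=\frac{c_t}{(t+1)\log(t+2)}\in[0,1),\quad 0<\lim_{t\to\infty}c_t<\infty\ .$$

Both series diverge, and both choices satisfy (3.2), the first because $m<n$. The second choice includes Corollary 3.1 of [4].

**Remark 3.1** The simplification loses nothing in the constant: for every $m\ge1$ and $a>1/m$, the conclusion can fail for a deterministic sequence with $\alpha_t=a/(t+1)$ for large $t$.

To see this, join $v_{i-1}$ to $v_i$ by a direct arc and by a detour through a new node, for $i=1,\dots,m$. Let all paths from $v_0$ to $v_m$ be admissible. Give cost 0 to the direct path, cost 1 to the path $\boldsymbol Z$ that takes every detour, and cost 2 to the others.

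With probability $2^{-m}$ we have $\hat{\boldsymbol X}_{-1}=\boldsymbol Z$. In that case $\boldsymbol C_{t+1}=\boldsymbol Z$ until the optimum is generated. Meanwhile, the direct and artificial arcs leaving $v_{i-1}$ each have probability $\beta_t/3$, where $\beta_t=\prod_{j<t}(1-\alpha_j)=O(t^{-a})$. A repetition therefore generates the optimum with probability $q_t=(\beta_t/(3-\beta_t))^m\le1/2$. Since $am>1$, the series $\sum_tq_t$ converges. So the optimum is never generated with probability at least $2^{-m}\prod_t(1-q_t)^{N-1}>0$.

Inequality (3.3) does not depend on the form of the update, so it also applies to the second algorithm of [4], called GBCE/CMLB. There $\alpha\in(0,1)$ is constant and lower bounds $\varepsilon_t\ge0$ are given. Instead of (2.2), each arc, including the artificial ones, receives the value

$$\max\left\{(1-\alpha)p_{t,(r,s)}+\alpha C_{t+1,(r,s)},\ \varepsilon_{t+1}\right\},$$

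and each row is then divided by its sum. Here we use the convention of Section 2 that every row of a solution matrix contains one 1.

**Theorem 3.2** *Suppose that in the algorithm GBCE/CMLB we have $\varepsilon_t\to0$ and $\sum_t\varepsilon_t^m=\infty$. Then the conclusions of Theorem 3.1 hold. In particular, they hold for the choice $\varepsilon_t=c_t/\log(t+1)$, $0<\lim_{t\to\infty}c_t<\infty$, of [4, Theorem 3.2].*

**Proof**

The row sums by which we divide lie between $1$ and $1+(n+1)\varepsilon_{t+1}$. Thus $\pi_t\ge(\varepsilon_t/2)^m$ for large $t$, so $\sum_t\pi_t=\infty$. By (3.3), $\tau$ is finite with probability one.

For $t\ge\tau$ we again have $\hat{\boldsymbol X}_t=\boldsymbol C_{t+1}=\boldsymbol X^*$. If $X^*_{(r,s)}=0$, then

$$p_{t+1,(r,s)}\le\max\{(1-\alpha)p_{t,(r,s)},\ \varepsilon_{t+1}\}\ .$$

The upper limit $\ell$ of this entry therefore satisfies $\ell\le(1-\alpha)\ell$, so $\ell=0$. The one remaining entry of each row tends to one. Hence $\boldsymbol P_t\to\boldsymbol X^*$ and $\pi_t\to1$, which gives the last assertion as before.

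□

## 4 Conclusion

For problems with a unique optimal solution, the convergence of both graph-based CE algorithms follows from inequality (3.3), the divergence of $\sum_t\pi_t$, and a contraction once the optimum is stored. For GBCE/CM the divergence comes from a one-step comparison with the harmonic series. This comparison allows adaptive smoothing parameters, and the constant in condition (3.2) cannot be improved in general. Like the results of [4], these statements are asymptotic and do not imply that the optimum is found quickly.

## References

[1] Costa, A., Jones, O.D. and D.P. Kroese (2007), "Convergence properties of the cross-entropy method for discrete optimization", *Operations Research Letters* **35**, 573–580.

[2] Gutjahr, W.J. (2002), "ACO algorithms with guaranteed convergence to the optimal solution", *Information Processing Letters* **82**, 145–153.

[3] Manthey, B., van Rhijn, J., Safari, A. and T. Vredeveld (2025), "Convergence and running time of time-dependent ant colony algorithms", arXiv:2501.10810.

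[4] Margolin, L. (2005), "On the convergence of the cross-entropy method", *Annals of Operations Research* **134**, 201–214. Statement numbers refer to the manuscript "On a convergence of the cross-entropy method".

[5] Rubinstein, R.Y. (1999), "The cross-entropy method for combinatorial and continuous optimization", *Methodology and Computing in Applied Probability* **1**, 127–190.

[6] Szita, I. and A. Lőrincz (2008), "Online variants of the cross-entropy method", arXiv:0801.1988.

[7] Williams, D. (1991), *Probability with Martingales*, Cambridge University Press.

[8] Wu, Z. and M. Kolonko (2014), "Asymptotic properties of a generalized cross-entropy optimization algorithm", *IEEE Transactions on Evolutionary Computation* **18**, 658–673.
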